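\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}

\newcommand{\mi}{\mathrm{i}}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\herm}{^{\mathsf H}}
\newcommand{\set}[1]{\left\lbrace#1\right\rbrace}
\newcommand{\conj}[1]{\overline{#1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\title{The Exact Range of Tamm--Dancoff Errors for Definite
Bethe--Salpeter Eigenvalue Problems}
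\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Bethe--Salpeter eigenvalue problem is known to be equivalent to a real
Hamiltonian eigenvalue problem, and in the definite case the Tamm--Dancoff
approximation is known to bound every positive eigenvalue from above.
For definite problems we determine exactly which vectors of relative errors
can occur when the singular values of the scaled off-diagonal block are
prescribed and the diagonal block is free.
On a logarithmic scale the answer is a system of linear inequalities, some of
them strict.
Every admissible vector is attained by a real problem of the same size.
Thus, with respect to these data, definite complex Bethe--Salpeter problems are
equivalent not only to real Hamiltonian problems but also to real
Bethe--Salpeter problems.
As consequences we obtain the best two-sided bounds for each eigenvalue in
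terms of these singular values, and a sharp reverse of the
arithmetic--geometric mean inequality of Bhatia and Kittaneh.

\medskip

\textbf{Keywords:}
Bethe--Salpeter equation,
Tamm--Dancoff approximation,
Hamiltonian eigenvalue problems,
majorization,
inverse eigenvalue problems
\end{abstract}

\section{Introduction}
\label{sec:introduction}
The optical spectrum of a molecule or a solid is governed by the energies of
its interacting electron--hole pairs.
After the \emph{Bethe--Salpeter equation} has been discretized, these energies
are the positive eigenvalues of a matrix
\begin{equation}
\label{eq:H}
H=\begin{bmatrix} A & B \\ -\conj B & -\conj A \end{bmatrix},
\qquad A=A\herm\in\C^{n\times n},\quad B=B\trans\in\C^{n\times n}.
\end{equation}
For crystalline systems with time-inversion symmetry one meets instead the
matrix~\cite{BP2020}
\begin{equation}
\label{eq:H-crystal}
H=\begin{bmatrix} A & B \\ -B & -A \end{bmatrix},
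\qquad A=A\herm\in\C^{n\times n},\quad B=B\herm\in\C^{n\times n}.
\end{equation}
The two forms coincide when \(A\) and \(B\) are real.
We call \(n\) the \emph{order} of the problem, and we call the problem
\emph{definite} if \(\diag\set{I_n,-I_n}H\) is positive definite.
Most physical systems have this property, and we assume it throughout.
The eigenvalues of \(H\) are then real and occur in pairs
\(\pm\lambda_j(H)\), \(1\leq j\leq n\), where \(\lambda_j(\cdot)\) stands for
the \(j\)th largest eigenvalue.

A common shortcut, the \emph{Tamm--Dancoff approximation} (TDA), ignores \(B\)
and uses \(\lambda_j(A)\) in place of \(\lambda_j(H)\).
Shao, da~Jornada, Yang, Deslippe, and Louie~\cite[Theorem~2]{SJYDL2016} proved
that~\eqref{eq:H} is equivalent to a real Hamiltonian eigenvalue problem.
From this equivalence and an inequality of Bhatia and Kittaneh~\cite{BK2000}
they deduced~\cite[Theorem~4]{SJYDL2016} that a definite problem satisfies
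\begin{equation}
\label{eq:TDA}
\lambda_j(H)\leq\lambda_j(A),\qquad j=1,\dotsc,n.
\end{equation}
If nothing is known about \(B\), then~\eqref{eq:TDA} is the only constraint
between the two spectra, as diagonal examples show.
This fact also appears, in the language of coadjoint orbits, in the work of
Deltour~\cite[Theorem~7.4]{Deltour2011}.

To say how large the error is, one has to measure the block that was
discarded.
For~\eqref{eq:H}, a natural dimensionless measure is given by the singular
values \(1>\kappa_1\geq\dotsb\geq\kappa_n\geq0\) of
\(A^{-1/2}B\conj A^{-1/2}\), which we call the \emph{coupling values}.
Several kinds of estimates are available.
Minimization principles, interlacing inequalities, and perturbation bounds for
definite problems are developed by Shao and Yang~\cite{SY2017}, and by Bai and
Li~\cite{BL2012} in the real case; see~\cite{SS2026} for recent work on this
class of problems.
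The effect of an off-diagonal block is studied
in~\cite{LL2005,Mathias1998,ZL2026} for Hermitian matrices, and
in~\cite{AMT2010} for operators that are self-adjoint in an indefinite inner
product.
A Schur complement argument in the style of~\cite{Mathias1998} gives
\begin{equation}
\label{eq:uniform}
(1-\kappa_1^2)\lambda_j(A)\leq\lambda_j(H),
\end{equation}
and we claim no novelty for this uniform bound.
However, \eqref{eq:TDA} and~\eqref{eq:uniform} treat the eigenvalues one at a
time, while the errors strongly constrain each other.
We are not aware of an earlier description of their joint range.

In this paper, we give such a description.
Let \(r_j=\log\bigl(\lambda_j(A)/\lambda_j(H)\bigr)\) and
\(g_j=-\frac12\log(1-\kappa_j^2)\), with \(g_j=0\) for \(j>n\).
We show that
\begin{equation}
\label{eq:intro}
r_1+\dotsb+r_t+(\text{any \(k\) of the remaining errors})
\leq g_1+\dotsb+g_{t+2k},
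\end{equation}
with equality for \(t=n\).
When the coupling values are fixed and \(A\) is free, these relations describe
the closure of the set of error vectors.
We also decide which boundary points are attained.
The relations contain~\eqref{eq:TDA}.
For \(n\geq2\) they replace the factor in~\eqref{eq:uniform} by
\(\sqrt{(1-\kappa_1^2)(1-\kappa_2^2)}\), and for the largest eigenvalue by
\(\sqrt{1-\kappa_1^2}\); both factors are optimal.

Our result also lengthens the equivalence of~\cite{SJYDL2016} in the definite
case.
Every definite problem of the form~\eqref{eq:H} or~\eqref{eq:H-crystal} has a
\emph{real} counterpart of the same form and order, with exactly the same
coupling values and the same relative errors.
We do not claim that the counterpart has the same eigenvalues, and we say
nothing new about indefinite problems.

In Section~\ref{sec:properties}, we state the main theorem and prove that its
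conditions are necessary.
In Section~\ref{sec:construction}, we construct real problems with prescribed
errors and complete the proof.
Section~\ref{sec:examples} contains consequences and closed-form examples.

\section{Properties of Tamm--Dancoff errors}
\label{sec:properties}
We treat~\eqref{eq:H} and~\eqref{eq:H-crystal} together.
For a vector, matrix, or subspace \(X\), let \(\tilde X\) denote \(\conj X\) in
the first case and \(X\) itself in the second.
Then \(H=S\Omega\), where
\[
S=\begin{bmatrix} I_n & 0 \\ 0 & -I_n \end{bmatrix},\qquad
\Omega=\begin{bmatrix} A & B \\ \tilde B & \tilde A \end{bmatrix}\succ0,
\qquad \tilde B=B\herm.
\]
We write \((x,y)\) for the column vector with blocks \(x\), \(y\in\C^n\).
A direct calculation shows that
\begin{equation}
\label{eq:swap}
H(x,y)=\lambda(x,y),\quad\lambda\in\R
\qquad\Longrightarrow\qquad
H(\tilde y,\tilde x)=-\lambda(\tilde y,\tilde x).
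\end{equation}

\subsection{Relation to real Hamiltonian and real Bethe--Salpeter problems}
\label{subsec:main}
Let
\begin{equation}
\label{eq:scaling}
K=A^{-1/2}B\tilde A^{-1/2},\qquad
D=\begin{bmatrix} A & 0 \\ 0 & \tilde A \end{bmatrix},\qquad
F=\begin{bmatrix} 0 & K \\ K\herm & 0 \end{bmatrix},
\end{equation}
so that \(\Omega=D^{1/2}(I_{2n}+F)D^{1/2}\).
The coupling values \(\kappa=(\kappa_1,\dotsc,\kappa_n)\) are the singular
values of \(K\) in decreasing order, and \(F\) has the eigenvalues
\(\pm\kappa_j\).
Definiteness thus means that \(A\succ0\) and \(\kappa_1<1\).
We set \(\kappa_j=0\) for \(j>n\), and abbreviate
\[
a_j=\lambda_j(A),\qquad \lambda_j=\lambda_j(H),\qquad
r_j=\log\frac{a_j}{\lambda_j},\qquad
g_j=-\frac12\log(1-\kappa_j^2),\qquad G_m=\sum_{j=1}^mg_j.
\]
We call \(r=(r_1,\dotsc,r_n)\) the \emph{error vector}.
Taking the determinant of \(\Omega\) gives
\(\prod\lambda_j^2=\prod a_j^2(1-\kappa_j^2)\), that is,
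\begin{equation}
\label{eq:total}
r_1+\dotsb+r_n=G_n.
\end{equation}

Let \(\cP(\kappa)\) be the set of all \(\xi\in\R^n\) such that
\(\xi_1+\dotsb+\xi_n=G_n\) and
\begin{equation}
\label{eq:polytope}
\sum_{i=1}^t\xi_i+\sum_{i\in\cI}\xi_i\leq G_{t+2k}
\qquad\text{for }0\leq t\leq n,\quad
\cI\subseteq\set{t+1,\dotsc,n},\quad k=|\cI|.
\end{equation}
The choice \(t=0\), \(k=n-1\) shows that \(\xi\geq0\), so \(\cP(\kappa)\) is a
compact polytope.
Our main result is the following theorem.

\begin{theorem}
\label{thm:main}
Let \(1>\kappa_1\geq\dotsb\geq\kappa_n\geq0\) and \(r\in\R^n\).
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Some definite problem~\eqref{eq:H} of order \(n\) has coupling
values \(\kappa\) and error vector \(r\).
\item[(b)] There is a real symmetric \(2n\times2n\) matrix \(M\succ0\) with the
following property.
Let \(J=\bigl[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\bigr]\) and
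\(M_0=(M+J\trans MJ)/2\).
Then \(M_0^{-1}M\) has the eigenvalues \(1\pm\kappa_j\), and the real
Hamiltonian matrices \(JM\) and \(JM_0\) satisfy
\(\lambda_j(-\mi JM_0)=e^{r_j}\lambda_j(-\mi JM)\) for \(1\leq j\leq n\).
\item[(c)] Some definite problem~\eqref{eq:H-crystal} of order \(n\) has
coupling values \(\kappa\) and error vector \(r\).
\item[(d)] Some definite problem of order \(n\) with real \(A\) and \(B\) has
coupling values \(\kappa\) and error vector \(r\).
\item[(e)] The vector \(r\) is nonnegative, its entries add up to \(G_n\), and
its nonzero entries \(r'_1\), \(\dotsc\), \(r'_p\), listed in their original
order, satisfy
\begin{equation}
\label{eq:main}
\sum_{i=1}^tr'_i+\sum_{i\in\cI}r'_i\leq G_{t+2k}
\qquad\text{for }0\leq t\leq p,\quad
\cI\subseteq\set{t+1,\dotsc,p},\quad k=|\cI|,
\end{equation}
with strict inequality whenever \(k\geq1\) and \(t+k<p\).
\end{enumerate}
For fixed \(\kappa\), the closure of the set of all such vectors \(r\) is
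\(\cP(\kappa)\).
\end{theorem}

The equivalence of (a) and (b) is that of~\cite[Theorem~2]{SJYDL2016}.
Indeed, with
\[
Q=\frac{1}{\sqrt2}\begin{bmatrix} I_n & -\mi I_n \\ I_n & \mi I_n \end{bmatrix},
\]
the map \(\Omega\mapsto M=Q\herm\Omega Q\) is a bijection from the definite
problems~\eqref{eq:H} onto the real symmetric positive definite matrices.
It remains to note that \(Q\herm SQ=-\mi J\), and that
\(D=(\Omega+S\Omega S)/2\) is mapped to \(M_0\).
Clearly (d) implies (a) and (c).
In the rest of this section we prove that each of (a) and (c) implies (e).

\subsection{Deflation}
\label{subsec:deflation}
Let \(\cV=\cV_1\oplus\cV_2\), where \(\cV_1\), \(\cV_2\subseteq\C^n\) are
subspaces for the first and the second block.
A nonzero \(z\in\cV\) is a \emph{Ritz vector} on \(\cV\), with \emph{Ritz
value} \(\mu\), if \((\Omega-\mu S)z\) is orthogonal to \(\cV\).
The reciprocals of the Ritz values are the eigenvalues of the compression of
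the Hermitian matrix \(\Omega^{-1/2}S\Omega^{-1/2}\) to \(\Omega^{1/2}\cV\).
The law of inertia and Cauchy's interlacing theorem therefore give two familiar
facts (compare~\cite{BL2012,SY2017}).
\begin{enumerate}
\item[(R1)] The space \(\cV\) has a basis of Ritz vectors that is orthogonal
with respect to both \(\Omega\) and \(S\).
Exactly \(\dim\cV_1\) of the Ritz values are positive, and the others are
negative.
\item[(R2)] When \(\cV\) is replaced by a subspace of the same type, the
\(i\)th smallest positive Ritz value does not decrease, as long as it exists.
\end{enumerate}

We fix \(\Omega\)-orthogonal eigenvectors \(z_i=(x_i,y_i)\) of \(H\) for
\(\lambda_1\), \(\dotsc\), \(\lambda_n\), and orthonormal eigenvectors \(v_i\)
of \(A\) for \(a_1\), \(\dotsc\), \(a_n\).
The form \(S\) is positive definite on the span of the \(z_i\), and negative
definite on \(\set{0}\oplus\C^n\).
Hence \(x_1\), \(\dotsc\), \(x_n\) are linearly independent.

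Our first lemma recovers~\eqref{eq:TDA} together with its case of equality.

\begin{lemma}
\label{lem:zero}
We have \(r_j\geq0\) for every \(j\).
If \(r_j=0\), then \(\kappa_n=0\), and there is a definite problem of the same
form and of order \(n-1\) whose coupling values are
\((\kappa_1,\dotsc,\kappa_{n-1})\) and whose error vector is \(r\) with \(r_j\)
deleted.
\end{lemma}
\begin{proof}
Let \(\cV_1=\Span\set{x_1,\dotsc,x_j}\) and \(\cV=\cV_1\oplus\C^n\).
Since \(z_1\), \(\dotsc\), \(z_j\in\cV\), the positive Ritz values on \(\cV\)
are exactly \(\lambda_1\), \(\dotsc\), \(\lambda_j\) by~(R1).
Expanding in Ritz vectors, we see that \(\Omega-\lambda_jS\) is positive
semidefinite on \(\cV\).
A dimension count yields a unit vector
\(v\in\cV_1\cap\Span\set{v_j,\dotsc,v_n}\), and
\[
0\leq(v,0)\herm(\Omega-\lambda_jS)(v,0)=v\herm Av-\lambda_j\leq a_j-\lambda_j.
\]
Suppose that \(a_j=\lambda_j\).
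Then \(Av=a_jv\), and \((v,0)\) is a null vector of the semidefinite form on
\(\cV\).
Testing it against \(\set{0}\oplus\C^n\) gives \(B\herm v=0\), and thus also
\(B\tilde v=0\).
For a unitary matrix \(V\) with first column \(v\), we obtain
\(V\herm AV=\diag\set{a_j,A_0}\) and \(V\herm B\tilde V=\diag\set{0,B_0}\).
Passing to \((A_0,B_0)\) removes one copy of \(a_j=\lambda_j\) from both
spectra, and one zero from the coupling values.
\end{proof}

The next lemma removes an arbitrary index at the price of two coupling values.
Passing a subspace through eigenvectors of two different matrices is the device
of Wielandt and of Hersch and Zwahlen for Lidskii-type inequalities;
see~\cite[Chapter~III]{Bhatia1997} and~\cite{HZ1962}.
Quantities that belong to a deflated problem carry a hat.

\begin{lemma}
\label{lem:deflation}
Let \(n\geq2\) and \(1\leq j\leq n\).
Put \(\pi(s)=s\) for \(s<j\) and \(\pi(s)=s+1\) for \(s\geq j\).
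Let \(\cU\subset\C^n\) be a hyperplane containing
\(x_1,\dotsc,x_{j-1},v_{j+1},\dotsc,v_n\), and let the columns of \(U\) be an
orthonormal basis of \(\cU\).
Then \(\hat A=U\herm AU\) and \(\hat B=U\herm B\tilde U\) define a definite
problem \(\hat H\) of the same form and of order \(n-1\).
If \(\lambda'_1\geq\dotsb\geq\lambda'_{n-1}\) are the positive Ritz values on
\(\cU\oplus\C^n\), then
\begin{equation}
\label{eq:deflation}
\hat a_s\leq a_{\pi(s)},\qquad
\hat\lambda_s\geq\lambda'_s\geq\lambda_{\pi(s)},\qquad
\hat\kappa_s\geq\kappa_{s+2}\qquad(1\leq s\leq n-1).
\end{equation}
In particular, \(\hat r_s\leq r_{\pi(s)}\) and \(\hat g_s\geq g_{s+2}\).
\end{lemma}
\begin{proof}
Such a hyperplane exists because only \(n-1\) vectors are prescribed.
The matrix \(\hat\Omega\) is the compression of \(\Omega\) to
\(\cU\oplus\tilde\cU\).
It is positive definite, and the eigenvalues of \(\hat H\) are the Ritz values
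on this space.

For \(s<j\), Cauchy's theorem gives \(\hat a_s\leq a_s\).
For \(s\geq j\), the space \(\cU\) contains \(v_{s+1}\), \(\dotsc\), \(v_n\), so
that \(\hat a_s\leq a_{s+1}\) by the minimax principle.

By~(R2), we have \(\hat\lambda_s\geq\lambda'_s\geq\lambda_{s+1}\) for all
\(s\).
Moreover \(z_1\), \(\dotsc\), \(z_{j-1}\) lie in \(\cU\oplus\C^n\).
Hence \(\lambda_1\), \(\dotsc\), \(\lambda_{j-1}\) occur among the
\(\lambda'_s\), and \(\lambda'_s\geq\lambda_s\) for \(s<j\).

Finally, \(\hat K=Z\herm K\tilde Z\), where \(Z=A^{1/2}U\hat A^{-1/2}\) has
orthonormal columns.
Up to unitary equivalence, \(\hat K\) is thus obtained from \(K\) by deleting
one row and one column.
Each deletion shifts the index of a singular value by at most
one~\cite{Thompson1972}.
\end{proof}

\subsection{Bounds on sums of errors}
\label{subsec:bounds}
We begin with the errors of the largest eigenvalues.
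The matrix \(\Gamma\) in the following proof is the geometric mean of
\(\Omega\) and \(S\Omega S\), and the first inequality in~\eqref{eq:chain} is a
log-majorization that goes back to Ando and Hiai~\cite{AH1994}.
We include a proof because the case of equality is needed later.

\begin{lemma}
\label{lem:leading}
For \(0\leq t\leq n\), we have \(r_1+\dotsb+r_t\leq G_t\).
Suppose that equality holds for some \(t\) with \(\kappa_{t+1}>0\).
Then every vector \((0,q)\) with \(Bq=0\) is a linear combination of
eigenvectors of \(H\) for the eigenvalues \(\pm\lambda_s\), \(s>t\).
\end{lemma}
\begin{proof}
Both claims are trivial for \(t=0\), so let \(t\geq1\).
With the notation of~\eqref{eq:scaling}, set
\[
C=(I_{2n}-F^2)^{1/2},\qquad \Gamma=D^{1/2}CD^{1/2},\qquad
W=\Omega^{-1/2}\Gamma\Omega^{1/2}.
\]
Then \(\Gamma\Omega^{-1}\Gamma=D^{1/2}(I_{2n}-F)D^{1/2}=S\Omega S\), and so
\begin{equation}
\label{eq:WW}
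W\herm W=\Omega^{1/2}H^2\Omega^{-1/2}.
\end{equation}
Thus \(W\) has the eigenvalues of \(\Gamma\), and its singular values are the
\(\lambda_j\), each taken twice.
The eigenvalues of \(C\) are the numbers \((1-\kappa_j^2)^{1/2}\), each taken
twice.

Let \(\cE=\cE_1\oplus\tilde\cE_1\) with \(\cE_1=\Span\set{v_1,\dotsc,v_t}\).
This subspace is invariant under \(D\).
We indicate compression to \(\cE\) by a subscript.
Weyl's majorant theorem~\cite[Theorem~II.3.6]{Bhatia1997} states that the
product of the \(m\) largest moduli of eigenvalues is at most the product of
the \(m\) largest singular values.
Together with two applications of Cauchy's theorem, it gives
\begin{equation}
\label{eq:chain}
\prod_{j=1}^t\lambda_j^2
\geq\prod_{i=1}^{2t}\lambda_i(\Gamma)
\geq\det\Gamma_\cE
=\det C_\cE\prod_{j=1}^ta_j^2
\geq\prod_{j=1}^t(1-\kappa_j^2)a_j^2.
\end{equation}
This is the asserted inequality.

Now assume equality throughout~\eqref{eq:chain}, and \(\kappa_{t+1}>0\).
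The eigenvalues of \(C_\cE\) are then the \(2t\) smallest eigenvalues of \(C\),
all of which are less than one.
A subspace that minimizes the trace of the compression is invariant.
Hence \(\cE\) is invariant under \(C\), and thus under \(\Gamma\).
If \(Bq=0\) and \(w=(0,q)\), then \(FD^{1/2}w=0\), so that
\(CD^{1/2}w=D^{1/2}w\).
It follows that \(D^{1/2}w\in\cE^\perp\), and therefore \(w\in\cE^\perp\).

The subspace \(\cX=\Omega^{-1/2}\cE\) is invariant under \(W\).
With respect to \(\cX\oplus\cX^\perp\), we can write
\[
W=\begin{bmatrix} W_{11} & W_{12} \\ 0 & W_{22} \end{bmatrix},\qquad
\det W_{11}=\det\Gamma_\cE=\prod_{j=1}^t\lambda_j^2.
\]
The last product is that of the \(2t\) largest singular values of \(W\).
Comparison with the first block row gives
\(\det(W_{11}W_{11}\herm+W_{12}W_{12}\herm)\leq\det(W_{11}W_{11}\herm)\), which
forces \(W_{12}=0\).
Then \(W_{11}\) carries the \(2t\) largest singular values, and
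\(\|W_{22}\|_2=\lambda_{t+1}\).
Since \(\cX^\perp=\Omega^{1/2}\cE^\perp\), we conclude from~\eqref{eq:WW} that
\(\cE^\perp\) is invariant under \(H^2\), with eigenvalues at most
\(\lambda_{t+1}^2\).
As \(H\) is diagonalizable and \(w\in\cE^\perp\), the second claim follows.
\end{proof}

To handle multiple eigenvalues we use an elementary observation.

\begin{lemma}
\label{lem:null}
Let \(\Phi\) be a Hermitian form on a finite dimensional space \(\cV\), and let
\(\cV'\) be a hyperplane in \(\cV\).
Denote the null spaces of \(\Phi\) on \(\cV\) and on \(\cV'\) by
\(\mathcal N\) and \(\mathcal N'\).
If \(\dim\mathcal N'\leq\dim\mathcal N\), then
\(\mathcal N'\subseteq\mathcal N\).
\end{lemma}
\begin{proof}
Suppose that \(w\in\mathcal N'\setminus\mathcal N\).
Then \(\cV'=\set{z\in\cV:\Phi(z,w)=0}\), and this hyperplane contains
\(\mathcal N\).
Thus \(\mathcal N'\) contains both \(\mathcal N\) and \(w\), which contradicts
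the assumption on the dimensions.
\end{proof}

We can now prove the inequalities announced in~\eqref{eq:intro}.

\begin{theorem}
\label{thm:bounds}
Let \(H\) be a definite problem of the form~\eqref{eq:H}
or~\eqref{eq:H-crystal}.
For \(0\leq t\leq n\) and every \(k\)-element set
\(\cI\subseteq\set{t+1,\dotsc,n}\), we have
\[
\sum_{i=1}^tr_i+\sum_{i\in\cI}r_i\leq G_{t+2k}.
\]
The inequality is strict if \(k\geq1\) and \(\kappa_{t+2k+1}>0\).
\end{theorem}
\begin{proof}
Let \(\cL=\set{t+1,\dotsc,n}\setminus\cI\).
By~\eqref{eq:total}, the inequality is equivalent to
\(\sum_{i\in\cL}r_i\geq\sum_{i>t+2k}g_i\).
If \(\cL\) is empty, then \(t+2k\geq n\) and there is nothing to prove.
Otherwise we use induction on \(k\), the case \(k=0\) being
Lemma~\ref{lem:leading}.
For \(k\geq1\), we apply Lemma~\ref{lem:deflation} with some \(j\in\cI\).
The induction hypothesis for \(\hat H\) yields
\begin{equation}
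\label{eq:induction}
\sum_{i\in\cL}r_i
\geq\sum_{\pi(s)\in\cL}\hat r_s
\geq\sum_{s>t+2k-2}\hat g_s
\geq\sum_{i>t+2k}g_i,
\end{equation}
as required.

We turn to strictness.
Since \(\hat\kappa_{t+2k-1}\geq\kappa_{t+2k+1}>0\), the middle inequality
in~\eqref{eq:induction} is strict by induction when \(k\geq2\).
It remains to treat \(k=1\), where \(m=\rank B\geq t+3\).
Assume that equality holds throughout~\eqref{eq:induction}.
In view of~\eqref{eq:deflation} and of~\eqref{eq:total} for \(\hat H\), this
implies
\begin{equation}
\label{eq:equalities}
\hat\lambda_s=\lambda'_s=\lambda_{\pi(s)}
\quad\text{and}\quad
\hat\kappa_s=\kappa_{s+2}\quad\text{for }t<s<n,
\qquad \sum_{s=1}^t\hat r_s=\hat G_t.
\end{equation}
In particular \(\hat\kappa_{t+1}>0\) and \(\rank\hat B=m-2\).
The kernel of \(\hat B\) therefore has dimension \(n-m+1\), which exceeds that
of the kernel of \(B\).
Hence there is a vector \(q\in\tilde\cU\) such that \(Bq\) is nonzero and
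orthogonal to \(\cU\).
By Lemma~\ref{lem:leading}, applied to \(\hat H\), the vector \(w=(0,q)\) is a
linear combination of Ritz vectors on \(\cU\oplus\tilde\cU\) with Ritz values
\(\pm\hat\lambda_s\), \(s>t\).

We claim that all such Ritz vectors are eigenvectors of \(H\).
Let \(\mu=\hat\lambda_{s_0}\) with \(s_0>t\).
The inequalities \(\hat\lambda_s\geq\lambda'_s\geq\lambda_{\pi(s)}\) are
equalities for \(s>t\).
For \(s\leq t\), we have \(\lambda_{\pi(s)}\geq\lambda_{\pi(s_0)}=\mu\).
Consequently, for every \(s\), the relation \(\hat\lambda_s=\mu\) implies
\(\lambda'_s=\mu\), and the latter implies \(\lambda_{\pi(s)}=\mu\).
The multiplicity of \(\mu\) as a Ritz value thus does not increase along the
chain of hyperplanes
\[
\C^n\oplus\C^n\;\supset\;\cU\oplus\C^n\;\supset\;\cU\oplus\tilde\cU.
\]
By~(R1), this multiplicity is the nullity of the form \(\Omega-\mu S\).
Two applications of Lemma~\ref{lem:null} prove the claim for \(\mu\).
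The claim for \(-\mu\) follows from~\eqref{eq:swap}, used for both \(\hat H\)
and \(H\).

It follows that \(Hw\in\cU\oplus\tilde\cU\).
But the first block of \(Hw\) is \(Bq\notin\cU\).
This contradiction proves the strict inequality.
\end{proof}

Statement (e) of Theorem~\ref{thm:main} now follows from (a) or (c).
By Lemma~\ref{lem:zero}, the errors are nonnegative and the zero errors can be
deleted one at a time.
This gives \(\kappa_j=0\) for \(j>p\), and leaves a problem of order \(p\) with
coupling values \((\kappa_1,\dotsc,\kappa_p)\) and error vector \(r'\).
Theorem~\ref{thm:bounds} yields~\eqref{eq:main}.
Let \(k\geq1\) and \(t+k<p\).
If \(\kappa_{t+2k+1}>0\), the same theorem gives strictness.
Otherwise \(G_{t+2k}=G_n\), and~\eqref{eq:main} is strict because its left-hand
side omits a positive entry of \(r'\).

\section{Real problems with prescribed errors}
\label{sec:construction}
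In this section, \(A\) and \(B\) are real and symmetric, so that the numbers
\(\lambda_j^2\) are the eigenvalues of \((A+B)(A-B)\).
We call a problem \emph{separated} if the intervals \([\lambda_j,a_j]\) are
pairwise disjoint.
We first approximate every point of \(\cP(\kappa)\) by an error vector, and
then remove the approximation error by a fixed point argument.

\subsection{Graded problems}
\label{subsec:graded}
When the eigenvalues of \(A\) have very different magnitudes, the errors can be
read off from the leading \(j\times j\) principal submatrices \(K_j\) of \(K\).

\begin{lemma}
\label{lem:graded}
Let \(A=\diag\set{1,\varepsilon,\dotsc,\varepsilon^{n-1}}\) and
\(B=A^{1/2}KA^{1/2}\), where \(K\) is real and symmetric with
\(\|K\|_2\leq\kappa_1<1\).
Then, uniformly in \(K\),
\[
\lim_{\varepsilon\to0^+}(r_1+\dotsb+r_j)=-\frac12\log\det(I_j-K_j^2),
\qquad j=1,\dotsc,n.
\]
\end{lemma}
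\begin{proof}
Denote the \(j\)th compound of a matrix \(X\) by \(X^{(j)}\), and let
\(P=A^{(j)}/(a_1\dotsm a_j)\).
The matrix \(P\) is diagonal.
Its first diagonal entry is one, and the others are positive powers of
\(\varepsilon\).
Taking the compound of \((A+B)(A-B)\), we find that
\(\prod_{i\leq j}(\lambda_i/a_i)^2\) is the spectral radius of
\[
P^{1/2}(I_n+K)^{(j)}P(I_n-K)^{(j)}P^{1/2}.
\]
This spectral radius is uniformly continuous in \((\varepsilon,K)\) on the
compact set given by \(0\leq\varepsilon\leq1\) and \(\|K\|_2\leq\kappa_1\).
At \(\varepsilon=0\), it equals
\(\det(I_j+K_j)\det(I_j-K_j)\geq(1-\kappa_1^2)^j\).
\end{proof}

The next lemma tells us which singular values to assign to \(K_{n-1}\).

\begin{lemma}
\label{lem:step}
Let \(n\geq2\) and \(\xi\in\cP(\kappa)\).
There is a decreasing sequence \(\kappa'=(\kappa'_1,\dotsc,\kappa'_{n-1})\),
depending continuously on \((\kappa,\xi)\), such that
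\(\kappa_{i+2}\leq\kappa'_i\leq\kappa_i\) for all \(i\) and
\((\xi_1,\dotsc,\xi_{n-1})\in\cP(\kappa')\).
\end{lemma}
\begin{proof}
For \(m\geq0\), define
\[
G'_m=\min\set{G_m,\;G_{m+2}-\xi_n}.
\]
By~\eqref{eq:polytope}, we have \(\xi_n\leq G_2\) and
\(G_n-\xi_n\leq G_{n-1}\).
Therefore \(G'_0=0\), and \(G'_m=G_n-\xi_n\) for \(m\geq n-1\).
As the minimum of two concave sequences, \(G'_m\) is concave.
Its increment \(g'_m=G'_m-G'_{m-1}\) lies between the increments \(g_{m+2}\)
and \(g_m\) of these two sequences.
We set \(\kappa'_m=(1-e^{-2g'_m})^{1/2}\).

For \(0\leq t\leq n-1\) and \(\cI\subseteq\set{t+1,\dotsc,n-1}\), we
apply~\eqref{eq:polytope} to \(\cI\) and to \(\cI\cup\set{n}\).
The two resulting bounds say that
\(\sum_{i\leq t}\xi_i+\sum_{i\in\cI}\xi_i\leq G'_{t+2k}\).
\end{proof}

To realize these singular values we attach alternating signs to them, as Li and
Poon do in their study of off-diagonal submatrices~\cite{LP2004}.
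We then use the converse of Cauchy's theorem~\cite{FP1957} in the following
explicit form.
If \(\beta_1>\alpha_1>\beta_2>\dotsb>\alpha_{j-1}>\beta_j\), then
\begin{equation}
\label{eq:arrow}
\begin{bmatrix} \diag(\alpha) & b \\ b\trans & d \end{bmatrix},\qquad
b_i=\Biggl(-\frac{\prod_l(\alpha_i-\beta_l)}
{\prod_{l\neq i}(\alpha_i-\alpha_l)}\Biggr)^{1/2},\qquad
d=\sum_l\beta_l-\sum_l\alpha_l,
\end{equation}
has the eigenvalues \(\beta_l\), with eigenvectors
\(\bigl((\beta_lI_{j-1}-\diag(\alpha))^{-1}b,\,1\bigr)\).
After normalization, these eigenvectors form an orthogonal matrix
\(V(\alpha,\beta)\) that depends continuously on \(\alpha\) and \(\beta\).

\begin{lemma}
\label{lem:family}
For every \(\eta>0\), there is a continuous family of separated real definite
problems, indexed by \(\xi\in\cP(\kappa)\), with coupling values \(\kappa\) and
with error vectors \(f(\xi)\) such that \(\|f(\xi)-\xi\|_2\leq\eta\).
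\end{lemma}
\begin{proof}
Repeated use of Lemma~\ref{lem:step} gives sequences
\(\kappa^{(n)}=\kappa\), \(\kappa^{(n-1)}\), \(\dotsc\), \(\kappa^{(1)}\),
continuous in \(\xi\), with \((\xi_1,\dotsc,\xi_j)\in\cP(\kappa^{(j)})\).
Let \(\mu^{(j)}\) list the numbers \((-1)^{i-1}\kappa^{(j)}_i\),
\(1\leq i\leq j\), in decreasing order.
Then
\begin{equation}
\label{eq:rows}
-\frac12\sum_{i=1}^j\log\bigl(1-(\mu^{(j)}_i)^2\bigr)=\xi_1+\dotsb+\xi_j.
\end{equation}
The inequalities \(\kappa_{i+2}\leq\kappa'_i\leq\kappa_i\) of
Lemma~\ref{lem:step} can be arranged in the chain
\[
\kappa_1\geq\kappa'_1\geq\kappa_3\geq\kappa'_3\geq\dotsb
\geq-\kappa'_4\geq-\kappa_4\geq-\kappa'_2\geq-\kappa_2,
\]
in which primed and unprimed terms alternate.
Hence \(\mu^{(j-1)}\) interlaces \(\mu^{(j)}\).
For \(\delta>0\), the perturbed sequences
\(\nu^{(j)}_i=\mu^{(j)}_i+\delta(j+1-2i)\) interlace strictly.

Define orthogonal matrices by \(O_1=1\) and
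\(O_j=\diag\set{O_{j-1},1}V(\nu^{(j-1)},\nu^{(j)})\).
They depend continuously on \(\xi\).
By~\eqref{eq:arrow} and induction, the leading \(j\times j\) submatrix of
\(O_n\diag(\nu^{(n)})O_n\trans\) has the eigenvalues \(\nu^{(j)}\).
We set
\[
K(\xi)=O_n\diag(\mu^{(n)})O_n\trans.
\]
This matrix has the singular values \(\kappa\), and it differs from
\(O_n\diag(\nu^{(n)})O_n\trans\) by at most \(n\delta\) in norm.
The eigenvalues of \(K(\xi)_j\) are therefore within \(2n\delta\) of
\(\mu^{(j)}\), and both sequences lie in \([-\kappa_1,\kappa_1]\).
By~\eqref{eq:rows}, the quantity \(-\frac12\log\det(I_j-K(\xi)_j^2)\) tends to
\(\xi_1+\dotsb+\xi_j\) as \(\delta\to0\), uniformly in \(\xi\).

We now choose \(\delta\) small, and then \(\varepsilon\) small in
Lemma~\ref{lem:graded}, to obtain \(\|f(\xi)-\xi\|_2\leq\eta\).
Every error is at most \(G_n\), so the problems are separated as soon as
\(\varepsilon<e^{-G_n}\).
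\end{proof}

\subsection{Exact realization}
\label{subsec:exact}
It remains to pass from approximate to exact error vectors.

\begin{theorem}
\label{thm:realization}
If \(r\) satisfies statement \textup{(e)} of Theorem~\ref{thm:main}, then it is
the error vector of a separated real definite problem of order \(n\) with
coupling values \(\kappa\).
\end{theorem}
\begin{proof}
We first assume that all entries of \(r\) are positive, and use induction on
\(n\).
For \(n=1\), we take \(A=1\) and \(B=\kappa_1\).
Let \(n\geq2\).

Suppose that \(r_1+\dotsb+r_t<G_t\) for all \(1\leq t<n\).
Then \(r\) satisfies~\eqref{eq:polytope} strictly whenever \(0<t+k<n\).
The remaining inequalities hold on the whole hyperplane
\(\xi_1+\dotsb+\xi_n=G_n\).
Hence \(\cP(\kappa)\) contains a closed ball of this hyperplane, with center
\(r\) and some radius \(\eta>0\).
Let \(f\) be given by Lemma~\ref{lem:family}.
It is continuous, and by~\eqref{eq:total} its values lie in the same
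hyperplane.
The map \(\xi\mapsto r+\xi-f(\xi)\) thus sends the ball into itself.
By Brouwer's theorem it has a fixed point \(\xi\), and \(f(\xi)=r\).

Suppose instead that \(r_1+\dotsb+r_u=G_u\) for some \(1\leq u<n\).
Then \((r_1,\dotsc,r_u)\) satisfies (e) for \((\kappa_1,\dotsc,\kappa_u)\).
Indeed, each sum in~\eqref{eq:main} is bounded by both \(G_{t+2k}\) and
\(G_u\), and both bounds are strict if \(k\geq1\) and \(t+k<u\).
Likewise \((r_{u+1},\dotsc,r_n)\) satisfies (e) for
\((\kappa_{u+1},\dotsc,\kappa_n)\), as we see by subtracting \(G_u\) from the
inequalities with \(t\geq u\).
By induction, both parts are realized by separated real problems.
We multiply the first problem by a large positive constant, which changes
neither its errors nor its coupling values.
The direct sum of the two problems is then separated and realizes \(r\).

Finally, let \(r\) have \(p<n\) nonzero entries.
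If \(p=0\), then \(\kappa=0\), and we take \(B=0\) and any diagonal \(A\succ0\)
with distinct eigenvalues.
Otherwise~\eqref{eq:main} with \(t=p\) shows that \(\kappa_j=0\) for \(j>p\).
We realize \(r'\) by a separated problem of order \(p\).
For each zero of \(r\), we add a direct summand of order one with \(B=0\), and
place its eigenvalue in the appropriate gap between, above, or below the
intervals \([\lambda_j,a_j]\).
Choosing these new eigenvalues distinct keeps the problem separated.
\end{proof}

Theorem~\ref{thm:realization} shows that (e) implies (d).
By~\eqref{eq:total} and Theorem~\ref{thm:bounds}, every error vector belongs to
\(\cP(\kappa)\), and by Lemma~\ref{lem:family} the error vectors are dense in
this set.
The proof of Theorem~\ref{thm:main} is now complete.

\section{Consequences and examples}
\label{sec:examples}
We first extract the best bounds for individual eigenvalues, and the best
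majorization bound for the whole error vector.

\begin{corollary}
\label{cor:bounds}
Let \(H\) be a definite problem of the form~\eqref{eq:H}
or~\eqref{eq:H-crystal} with \(n\geq2\).
Then
\begin{align*}
\sqrt{1-\kappa_1^2}
&\leq\lambda_1(H)/\lambda_1(A)\leq1,\\
\sqrt{(1-\kappa_1^2)(1-\kappa_2^2)}
&\leq\lambda_j(H)/\lambda_j(A)\leq1\qquad(1<j<n),\\
\sqrt{(1-\kappa_1^2)(1-\kappa_2^2)}
&\leq\lambda_n(H)/\lambda_n(A)\leq\sqrt{1-\kappa_n^2}.
\end{align*}
Moreover, every continuous convex function \(\varphi\) on \([0,\infty)\)
satisfies
\begin{equation}
\label{eq:convex}
\sum_{j=1}^n\varphi(r_j)\leq\sum_{j=1}^n\varphi(g_{2j-1}+g_{2j}).
\end{equation}
For each fixed \(\kappa\), none of these bounds can be improved, even for real
problems.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:bounds} and~\eqref{eq:total} give \(r_1\leq g_1\),
\(0\leq r_j\leq g_1+g_2\), and \(r_n\geq g_n\).
The inequalities with \(t=0\) say that \(r\) is majorized by
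\((g_{2j-1}+g_{2j})_{j=1}^n\), which implies~\eqref{eq:convex}.

For sharpness we apply Lemma~\ref{lem:graded} to block diagonal matrices \(K\).
A diagonal entry \(\kappa_i\) contributes the limiting error \(g_i\).
The block
\[
\begin{bmatrix} 0 & \sqrt{\kappa_i\kappa_{i+1}} \\
\sqrt{\kappa_i\kappa_{i+1}} & \kappa_i-\kappa_{i+1} \end{bmatrix}
\]
has the eigenvalues \(\kappa_i\) and \(-\kappa_{i+1}\), and contributes the
limiting errors \((0,g_i+g_{i+1})\).
A diagonal \(K\) settles the lower bound for \(j=1\) and the upper bound for
\(j=n\).
The block with \(i=1\), placed in any two consecutive positions, settles the
other bounds for single eigenvalues.
The blocks with \(i=1\), \(3\), \(5\), \(\dotsc\), followed by the entry
\(\kappa_n\) if \(n\) is odd, settle~\eqref{eq:convex}.
\end{proof}

For instance, if \(\kappa_1=0.3\) and \(\kappa_2=0.1\), then the factor
\(0.91\) in~\eqref{eq:uniform} improves to about \(0.949\).
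Two coupling values are enough to obtain the optimal lower bound, regardless of
\(n\).

The proof of~\eqref{eq:TDA} in~\cite{SJYDL2016} rests on the inequality
\(\sqrt{\lambda_j(XY)}\leq\lambda_j\bigl((X+Y)/2\bigr)\) for positive definite
matrices~\cite{BK2000}.
Theorem~\ref{thm:main} in turn describes the possible defects in this
inequality in terms of the defects in the scalar inequality.

\begin{corollary}
\label{cor:AM-GM}
Let \(X\), \(Y\in\C^{n\times n}\) be Hermitian positive definite.
Let \(g_1\geq\dotsb\geq g_n\) be the numbers
\(\log\bigl((1+\nu)/(2\sqrt\nu)\bigr)\), where \(\nu\) runs over the
eigenvalues of \(Y^{-1}X\), and let
\[
r_j=\log\frac{\lambda_j\bigl((X+Y)/2\bigr)}{\sqrt{\lambda_j(XY)}}.
\]
Then \(r\) satisfies statement \textup{(e)} of Theorem~\ref{thm:main}.
Conversely, for any \(g_1\geq\dotsb\geq g_n\geq0\), every \(r\) satisfying
\textup{(e)} arises in this way from real matrices \(X\) and \(Y\).
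\end{corollary}
\begin{proof}
The formulas \(X=A+B\) and \(Y=A-B\) identify such pairs with the definite
problems~\eqref{eq:H-crystal}, and \(\lambda_j(H)^2=\lambda_j(XY)\).
The matrix \(K\) has the eigenvalues \((\nu-1)/(\nu+1)\), so the numbers
\(1-\kappa_j^2\) are the numbers \(4\nu/(1+\nu)^2\).
\end{proof}

We close with three examples that show the role of the strict inequalities.
If \(B\) has rank one, then (e) reduces to \(r\geq0\) and
\(r_1+\dotsb+r_n=g_1\).
The total error can be distributed arbitrarily, and the whole simplex is
attained.

Next, let \(n=2\) and \(\kappa_1=\kappa_2>0\).
Theorem~\ref{thm:main} allows exactly the vectors \((r_1,2g_1-r_1)\) with
\(0<r_1\leq g_1\).
All of them occur in the family
\[
A=\begin{bmatrix} a_1 & 0 \\ 0 & a_2 \end{bmatrix},\qquad
B=\kappa_1\sqrt{a_1a_2}\begin{bmatrix} 0 & 1 \\ 1 & 0 \end{bmatrix},
\]
for which
\[
\lambda_{1,2}=\sqrt{\Bigl(\frac{a_1-a_2}{2}\Bigr)^2+a_1a_2(1-\kappa_1^2)}
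\pm\frac{a_1-a_2}{2}.
\]
As \(a_1/a_2\) runs from one to infinity, the error vector starts at
\((g_1,g_1)\) and tends to \((0,2g_1)\) without reaching it.

Finally, for \(n=3\) and \(\kappa_1=\kappa_2=\kappa_3>0\), the error vectors
form the half-open parallelogram
\[
0<r_1\leq g_1,\qquad g_1\leq r_3<2g_1,\qquad r_2=3g_1-r_1-r_3.
\]
Here the relative error of the lowest excitation energy is never smaller than
that of the highest one.

\section{Conclusions}
\label{sec:conclusions}
For definite Bethe--Salpeter eigenvalue problems with prescribed coupling
values, we have determined all error vectors of the Tamm--Dancoff
approximation.
The same set is obtained from the general complex form, from its real
Hamiltonian counterpart, from the crystalline form, and from real problems of
the same order.
The known overestimation property is one of the linear relations that describe
this set, and the others give optimal bounds in the opposite direction.

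Our description leaves the spectrum of \(A\) free, and our constructions use
matrices \(A\) whose eigenvalues are widely spread.
The bounds remain valid when that spectrum is prescribed as well, but they need
not be sharp, and we have not determined the exact range in that setting.

\end{document}
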